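\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{prop}{\sc Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{Cascade estimator under covariate shift:\\
closed-form, exact minimax risk and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a target mean under covariate shift when the first $k$
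elements of a dictionary approximate the regression function and the density ratio with
$L^p$ errors $a_k$ and $b_k$. Responses and density ratios are bounded, and nothing is
assumed about the dictionary or the source covariate distribution. With source and target
samples of size of order $n$, we show that the minimax risk is of order
\[
\frac1{\sqrt n}+\frac1n\sum_{k=1}^n\min\{1,(n/k)^{1/p}a_k\}\,\min\{1,(n/k)^{1/p}b_k\}.
\]
This holds for all error sequences if $p=\infty$, and for polynomially decreasing ones if
$2\le p<\infty$. One closed-form imputation estimator attains this risk without knowing
$p$, $a_k$ or $b_k$. For $a_k=k^{-\alpha}$ and $b_k=k^{-\beta}$, the boundary for
efficient root-$n$ estimation is $\max(\alpha,\beta)=1/2$ under mean square
approximation, and it is $\alpha+\beta=1/2$ precisely when $p\ge4$. For missing data,
including dropout over any number of occasions, we obtain nearly the same bound for
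$p>2$ with probability weights that do not use the responses.
\end{abstract}

\section{Introduction}

A learning problem is subject to covariate shift if the covariates follow different
distributions in a source and a target population, and the response depends on them in
the same way in both \citep{Shimodaira2000}. Carrying a trial result over to new
patients and evaluating a predictor in a new environment are problems of this form. So
are the estimation of a mean with responses missing at random (MAR) and the estimation of
a treatment effect under unconfoundedness. In each case the parameter depends on two
unknown functions, the regression function and the density ratio. In practice both are
represented through a dictionary of features, such as raw covariates, interactions,
splines or a learned representation. The basic question is how accurately the target
mean can be estimated, given how well the features approximate the two functions.

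Three lines of work give partial answers.
\emph{The first constructs weights from the covariates alone.}
\citet{Lang2026} minimize a Wasserstein distance between the reweighted source sample and
the target sample. Their W-estimator has a closed form and coincides with nearest
neighbor imputation; see also \citet{Reygner2022}. Nearest neighbor methods are biased
beyond the root-$n$ scale except in low dimensions \citep{Abadie2006,Viel2025}. Local
polynomial matching \citep{Holzmann2024} and balancing weights
\citep{Wang2020,Hirshberg2021} reduce the bias, under conditions that make at least one of
the two functions simple on its own.
\emph{The second combines estimates of both functions}, as in double machine learning
\citep{Chernozhukov2018}. Its bias is a product of two estimation errors. This product
cannot be improved if the estimates are black boxes \citep{Balakrishnan2023,Jin2024}, but
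it can be improved for series estimates \citep{Newey2018}.
\emph{The third uses higher order influence functions} \citep{Robins2008}, which replace
estimation errors by approximation errors. The empirical versions of \citet{Liu2017} and
\citet{LiuLi2023} are closest to our work. They are efficient under the minimal H\"older
condition of \citet{Robins2009}. They use U-statistics of diverging order, and they
require the first $k$ features to have a well conditioned Gram matrix and a squared
length that is uniformly $O(k)$. These requirements tie the dictionary to the unknown
covariate distribution. Rare categories, heavy tails and nearly collinear features can
all violate them.

In this paper we determine the minimax risk with no such requirement.
\emph{The answer is an explicit formula in the two sequences of approximation errors, and
it is attained by an estimator that, like the W-estimator, is a closed-form weighted sum
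of the source responses.} We call it the cascade estimator, or C-estimator. Our results
are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{A risk bound for every dictionary and covariate distribution.}
The C-estimator is computed from a short sequence of weighted least squares fits, the
largest of which uses a number of features proportional to $n$. It attains the risk in
the abstract without pilot estimates or tuning (Theorem~\ref{thm-upper}).

\item \textbf{A matching lower bound.}
The formula is exact up to constants (Theorem~\ref{thm-lower}). It also decides when
efficient estimation is possible, and it identifies a boundary regime in which the
root-$n$ rate is attainable but no estimator is uniformly efficient
(Corollary~\ref{cor-iff}).

\item \textbf{A transition at the fourth moment.}
The familiar condition that the two approximation exponents sum to more than $1/2$ is
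sufficient if the errors are measured in $L^p$ with $p\ge4$. It is not sufficient for any
$p<4$. We find the boundary and the minimax exponent for every $p\ge2$
(Corollary~\ref{cor-power}).

\item \textbf{Probability weights for missing data.}
A sequential version transports the mass of each incomplete unit to the remaining units
and keeps all weights nonnegative. It satisfies nearly the same bound, with a constant
that does not depend on the number of occasions at which units may drop out
(Theorem~\ref{thm-missing}).
\end{itemize}

Section~\ref{sec-shift} treats covariate shift and Section~\ref{sec-missing} treats
missing data. Section~\ref{sec-discussion} discusses the limits of the results. The
proofs follow in the supplementary material.

\section{C-estimator under covariate shift}\label{sec-shift}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge3$, be i.i.d.\ from a source distribution $F_0$.
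Let $\tilde X_1,\ldots,\tilde X_m$ be the covariates of an independent i.i.d.\ sample
from a target distribution $F_1$. The covariate space is any measurable space. We write
$\e_0$ and $\e_1$ for expectations under $F_0$ and $F_1$. For a given function $g$, the
parameter is $\theta=\e_1\{g(X,Y)\}$. Put $G_i=g(X_i,Y_i)$ and
$g_1(x)=\e_0\{g(X,Y)\mid X=x\}$.

\begin{assumption}\label{ass-shift}
$|g|\le1$, and $dF_1/dF_0(x,y)=r(x)\le\Lambda$ for an unknown function $r$ and a constant
$\Lambda$.
\end{assumption}

A dictionary is any sequence $\phi_1,\phi_2,\ldots$ of real measurable functions of $x$.
Let $V_k$ be the span of the first $k$ of them, with $V_0=\{0\}$. We use $|\cdot|$ for
Euclidean norms and cardinalities, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for
the positive semidefinite order.

\subsection{Cascade estimator}

Consider a linear rule that, given a finite set $A$ of units, imputes each response from
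the others by $-\sum_{i\ne j}\Gamma_{ji}G_i$. If we set $\Gamma_{jj}=1$, the vector of
imputation errors is $\Gamma G$. Suppose that $\Gamma$ depends only on the covariates and
treats the units symmetrically. Apply the rule to one target unit and $|A|-1$ source
units. A change of measure and exchangeability show that the expected error is
\begin{equation}\label{eq-bias}
|A|^{-1}\,\e_0(r^\top\Gamma g_1),
\end{equation}
where $r$ and $g_1$ are evaluated at $|A|$ independent source covariates. The matrix of
the nearest neighbor rule nearly annihilates smooth vectors on the right, but not on the
left. Hence \eqref{eq-bias} need not benefit from the regularity of $r$. A symmetric
$\Gamma$ would benefit from both functions.

The residual projection of least squares is symmetric, but its diagonal entries fall
short of one by the leverage scores. We treat the shortfall as mass that remains to be
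imputed. Its total is at most the number of features, however uneven the leverages are.
We pass it to a fit with half as many features, and repeat. Let $K$ be a power of two and
$\cK=\{K,K/2,\ldots,2,1,0\}$. Let $\Phi_k$ be the $|A|\times k$ matrix of the first $k$
features of the units in $A$.

\begin{algorithm}[ht]
\caption{The cascade matrix $\Gamma(A)$}\label{alg-cascade}
\KwData{The covariates of a set $A$ of units; a power of two $K$}
Set $u_i=1$ for all $i\in A$\;
\For{$k\in\cK$ with $k\le|A|$, in decreasing order}{
Record $u_k=u$ and put $U=\diag(u)$\;
Let $P$ be the orthogonal projection onto the column space of $U^{1/2}\Phi_k$, with $P=0$
if $k=0$\;
Put $\Gamma_k=U^{1/2}(I-P)U^{1/2}$ and replace each $u_i$ by $u_iP_{ii}$\;}
Put $u_k=0$ and $\Gamma_k=0$ for $k>|A|$, and return $\Gamma(A)=\sum_{k\in\cK}\Gamma_k$\;
\end{algorithm}

\begin{prop}\label{prop-cascade}
For any dictionary and any covariate values:
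\begin{enumerate}[label=(\roman*),nosep]
\item $\Gamma(A)$ is positive semidefinite with unit diagonal, and
$\|\Gamma(A)-I\|_F\le4(K\wedge|A|)^{1/2}$;
\item $\Gamma_k\Phi_k=0$ and $0\preceq\Gamma_k\preceq\diag(u_k)\preceq I$ for $k\in\cK$;
\item $\sum_{i\in A}u_{ki}\le\max(2k,1)$ for $k\in\cK$ with $k<K$.
\end{enumerate}
\end{prop}

Let $\nu=\lceil n/2\rceil$ and $K\le\nu$. For each target unit $j$, draw a uniformly
random set $S_j$ of $\nu-1$ source units, independently of everything else. Let
$\Gamma^{(j)}$ be the cascade matrix of $S_j$ together with that target unit, which is
given the index $0$. The C-estimator is
\begin{equation}\label{eq-estimator}
\hat\theta=-\frac1m\sum_{j=1}^m\sum_{i\in S_j}\Gamma^{(j)}_{0i}\,G_i .
\end{equation}
Its weights depend on neither the responses nor $g$. They may be negative.

Several ingredients have precedents. The first step of the cascade gives the
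leverage-shrunk least squares prediction of \citet{Vovk2001} and \citet{Azoury2001}.
\citet{Forster2002} used exchangeability to obtain distribution-free bounds for a
predictor of this type, and \eqref{eq-bias} uses the weighted exchangeability of
\citet{Tibshirani2019}. Discarding features as the unresolved mass shrinks is analogous
to the landing phase of the cube method \citep{Deville2004}. The random halves $S_j$ serve
to control the variance, in the spirit of the stability of bagging \citep{Soloff2024}.

\subsection{Risk and efficiency of the C-estimator}

For $p\in[2,\infty]$, let $\dist_p(f,V)=\inf_{\varphi\in V}\|f-\varphi\|_{L^p(F_0)}$.

\begin{assumption}\label{ass-approx}
The sequences $(a_k)_{k\ge1}$ and $(b_k)_{k\ge1}$ are nonincreasing with values in
$[0,1]$, and $\dist_p(g_1,V_k)\le a_k$ and $\dist_p(r,V_k)\le\Lambda b_k$ for all $k\ge1$.
\end{assumption}

This assumption only names the approximation errors, since it always holds with
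$a_k=b_k=1$. Define
\begin{equation}\label{eq-Psi}
\bar a_k=\min\{1,(n/k)^{1/p}a_k\},\quad
\bar b_k=\min\{1,(n/k)^{1/p}b_k\},\quad
\Psi_n=\frac1n\sum_{k=1}^n\bar a_k\bar b_k .
\end{equation}
Thus $\bar a_k$ is the height that an error of $L^p$ norm $a_k$, bounded by one, can have
on a subpopulation of mass $k/n$. Let
\[
\LL=\frac1m\sum_{j=1}^m\{g_1(\tilde X_j)-\theta\}
+\frac1n\sum_{i=1}^nr(X_i)\{G_i-g_1(X_i)\}.
\]
This is the linear term given by the efficient influence function. Its variance is the
semiparametric efficiency bound; see \citet{Hahn1998} and \citet[Lemma~1]{Lang2026}.

\begin{theorem}\label{thm-upper}
Under Assumptions~\ref{ass-shift} and~\ref{ass-approx}, for every power of two $K\le\nu$,
\begin{equation}\label{eq-remainder}
\e|\hat\theta-\theta-\LL|\le
C\left\{\Psi_n+a_Kb_K+\frac{a_K+b_K+\sqrt{K/n}}{\sqrt{n\wedge m}}\right\},
\end{equation}
where $C$ depends only on $\Lambda$. If $K$ is the largest such power of two, then
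\begin{equation}\label{eq-risk}
\e|\hat\theta-\theta|\le C\{(n\wedge m)^{-1/2}+\Psi_n\}.
\end{equation}
\end{theorem}

The estimator in \eqref{eq-risk} does not depend on $p$, $\Lambda$ or the two sequences,
so the bound holds for all of them at once.

Our benchmark is efficiency, whereas \citet[Theorem~2]{Lang2026} state that the
W-estimator $\hat\theta_W=\sum_i\hat p_iG_i$ satisfies
$\sqrt m(\hat\theta_W-\theta)\to N(0,\var_1g)$ in distribution whenever $m=O(n)$, and
deduce super-efficiency. That statement omits the variance caused by using a source unit
more than once \citep{Abadie2006}, and it does not hold as stated. Take their example of
uniform covariates on $[0,1]$, let $g=Y$ be a fair sign independent of $X$, and let
$m=100n$. Given the covariates, $\sqrt m\,\hat\theta_W$ is a Rademacher sum with variance
$m\sum_i\hat p_i^2\ge100$. By the Paley--Zygmund inequality its absolute value is at least
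$5$ with probability at least $3/16$, which excludes the limit $N(0,1)$.

\subsection{Minimax optimality}

Take $x\in\R^{\mathbb N}$, the dictionary $\phi_1=1$ and $\phi_k(x)=x_k$ for $k\ge2$, and
$g(x,y)=y\in[-1,1]$. This is the setting of an ordered list of covariates with an
unrestricted joint distribution. Let $\cM$ be the set of all pairs $(F_0,F_1)$ that
satisfy Assumptions~\ref{ass-shift} and~\ref{ass-approx} for given $p$, $(a_k)$, $(b_k)$
and $\Lambda\ge2$. Let
$\mathcal R_n=\inf_{\tilde\theta}\sup_{\cM}\e|\tilde\theta-\theta|$, where the infimum is
over all, possibly randomized, estimators.

\begin{assumption}\label{ass-lower}
(i) $1/M\le m/n\le M$ for a constant $M$. (ii) Either $p=\infty$, or there is $\varrho<1$
such that $a_{2k}\le\varrho a_k$ and $b_{2k}\le\varrho b_k$ for all $k$.
\end{assumption}

\begin{theorem}\label{thm-lower}
Under Assumption~\ref{ass-lower},
\[
c\,(n^{-1/2}+\Psi_n)\le\mathcal R_n\le C\,(n^{-1/2}+\Psi_n),
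\]
where $c,C>0$ depend only on $\Lambda$, $M$ and, if $p<\infty$, $\varrho$. Without
Assumption~\ref{ass-lower}(ii), the lower bound holds with $\Psi_n/\log n$ in place of
$\Psi_n$.
\end{theorem}

The proof explains the formula. A subpopulation of mass about $k/n$ supplies too few
observations to determine a linear combination of $k$ features. Such a combination then
acts as an unmeasured confounder, and it moves $\theta$ by about $(k/n)\bar a_k\bar b_k$.
There is room for one such subpopulation at every dyadic scale $k$.

Call a sequence of estimators \emph{uniformly efficient} if
$\sqrt n(\tilde\theta-\theta-\LL)\to0$ in probability, uniformly over $\cM$.

\begin{corollary}\label{cor-iff}
Suppose that Assumption~\ref{ass-lower} holds and $a_k,b_k\to0$. Then
$\mathcal R_n=O(n^{-1/2})$ if and only if $\sqrt n\,\Psi_n$ is bounded. A uniformly
efficient estimator exists if and only if $\sqrt n\,\Psi_n\to0$. In that case the
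C-estimator is uniformly efficient when $K/n\to0$ slowly enough.
\end{corollary}

\begin{corollary}\label{cor-power}
Let $a_k=k^{-\alpha}$ and $b_k=k^{-\beta}$ with $\alpha,\beta>0$, and suppose that
Assumption~\ref{ass-lower}(i) holds. Then $cn^{-\rho}\le\mathcal R_n\le Cn^{-\rho}\log n$,
where
\[
\rho=\min\left\{\frac12,\ \alpha+\beta,\
\frac{\max(\alpha,\beta)+(p-1)\min(\alpha,\beta)}{1+p\min(\alpha,\beta)}\right\}
\]
and the last entry is read as $1$ if $p=\infty$. The C-estimator with $K\asymp n/\log n$
is uniformly efficient if
\begin{equation}\label{eq-threshold}
\max(\alpha,\beta)+\min(1,\,p/2-1)\,\min(\alpha,\beta)>1/2 .
\end{equation}
If the reverse strict inequality holds, no estimator attains the root-$n$ rate over $\cM$.
\end{corollary}

For $p\ge4$, condition \eqref{eq-threshold} reads $\alpha+\beta>1/2$. For $p=2$ it reads
$\max(\alpha,\beta)>1/2$. \citet{Bradic2019} found the latter condition for partially
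linear models in which the order of the features is unknown, and contrasted it with the
former condition for ordered features under regularity assumptions. For the target mean,
Corollary~\ref{cor-power} shows that knowing the order does not move the boundary if only
mean square approximation is available. When $p=2$ and $\alpha=\beta<1/2$, the exponent
$2\alpha/(1+2\alpha)$ is that of a product of two nonparametric estimation errors. When
$p=\infty$, it improves to $\min(1/2,2\alpha)$.

Three further cases show the range of the formula.
\begin{itemize}[leftmargin=*]
\item \emph{Linear models.} If $g_1,r\in V_d$ with $d\le n$, the minimax risk is of order
$n^{-1/2}+d/n$. For comparison, \citet{Zeng2024} obtain the lower bound $d/(n\log n)$ for
a covariate with $d$ categories.
\item \emph{Pretrained models.} Let $\phi_1$ and $\phi_2$ be estimates of $g_1$ and $r$
from independent data, with $L^p$ errors $a$ and $b$ for some $p>2$. Then
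$\Psi_n=O(ab+1/n)$. The C-estimator therefore keeps the product guarantee of double
machine learning, whatever features follow these two.
\item \emph{Smooth models.} Let $g_1$ and $r$ be H\"older functions of orders $s_1$ and
$s_2$ on $[0,1]^d$, and use the monomials ordered by degree. Jackson's theorem gives
$a_k=O(k^{-s_1/d})$ and $b_k=O(k^{-s_2/d})$ with $p=\infty$. Theorem~\ref{thm-upper} then
gives efficiency for $s_1+s_2>d/2$, without the density bounds of \citet{Liu2017}.
\end{itemize}

\section{Extension to missing data problems}\label{sec-missing}

An attraction of the W-estimator is that its weights form a probability vector, so that
it estimates a whole distribution. We now show that, for missing data, this property can
be kept at almost no cost. We allow units to drop out over time.

The full data are $Z=(X_1,\ldots,X_T,Y)$, where subscripts now denote occasions, and
$H_t=(X_1,\ldots,X_t)$ is the history at occasion $t$. Let $1=R_0\ge R_1\ge\cdots\ge R_T$
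be retention indicators. We observe $X_t$ if $R_{t-1}=1$ and $Y$ if $R_T=1$. From $N$
i.i.d.\ units we estimate $\mu=\e\{g(Z)\}$. The case $T=1$ is the usual MAR problem. A
departure from a prescribed treatment sequence can also be coded as a dropout.

\subsection{Probability weights}

At occasion $t$, take any dictionary of functions of $H_t$ whose first element is the
constant $1$. Let $V_{tk}$ be the span of its first $k$ elements. Let $\Gamma^t(A)$ be the
corresponding cascade matrix, padded with zeros to size $N\times N$. For
$w\in[0,\infty)^N$, define
\begin{equation}\label{eq-L}
B_l=\{i:2^{l-1}<w_i\le2^l\},\qquad
L^t(w)=\sum_{l\in\mathbb Z}\int_0^{2^l}\Gamma^t(\{i\in B_l:w_i>v\})\,dv .
\end{equation}
This is a linear combination of at most $N$ cascade matrices.

\begin{algorithm}[ht]
\caption{Cascade weights for missing data}\label{alg-weights}
\KwData{The observed histories and retention indicators; a power of two $K\le N$}
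Set $w_i=1$ for $i=1,\ldots,N$\;
\For{$t=1,\ldots,T$}{
List the units with $R_{t-1}=1$ and $R_t=0$ in uniformly random order\;
For each such unit $j$ in turn, subtract the $j$th column of $L^t(w)$ from $w$\;}
Return $\hat p_i=w_i/\sum_jw_j$ and $\hat\mu=\sum_i\hat p_i\,g(Z_i)$\;
\end{algorithm}

By Proposition~\ref{prop-cascade}(i), every cascade matrix is a correlation matrix on its
own set of units. Hence
\begin{equation}\label{eq-positive}
L^t(w)_{jj}=w_j,\qquad |L^t(w)_{ij}|\le\min(w_i,w_j).
\end{equation}
Each step of Algorithm~\ref{alg-weights} therefore sets the weight of the departing unit
to zero, keeps all weights nonnegative, and leaves zero weights at zero. So the algorithm
uses only observed covariates, and $\hat p$ is a probability vector on the complete cases.
If all final weights vanish, we use equal weights on the complete cases, or put
$\hat\mu=0$ if there are none. The scheme descends from the redistribute-to-the-right
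algorithm of \citet{Efron1967} and its covariate-based version by \citet{Malani1995}. The
new element is the redistribution rule \eqref{eq-L}.

\subsection{Risk and efficiency}

Let $Q_t=\e\{g(Z)\mid H_t\}$ and $Q_{T+1}=g(Z)$. Let
$\pi_t=\pr(R_t=1\mid R_{t-1}=1,H_t)$ and
\[
\lambda_{t\zeta}=\frac{1-\pi_t}{1-\zeta(1-\pi_t)},\qquad 0\le\zeta\le1 .
\]
These functions run from the probability of dropping out to its odds. They are
proportional to the relative density ratios of \citet{Yamada2013}. If $\pi_t$ is H\"older
smooth and bounded away from zero, they share its smoothness. In this section, $\dist_p$
refers to the distribution of the full data.

\begin{assumption}\label{ass-missing}
(i) $|g|\le1$ and $\pr(R_t=1\mid R_{t-1}=1,Z)=\pi_t$ for all $t$.
(ii) $(1-\pi_t)/\pi_t\le\ell_t$ for constants $\ell_t>0$ with $\sum_t\ell_t\le\Lambda$.
(iii) For some $p\in(2,\infty]$ and numbers $a_{tk},b_{tk}\in[0,1]$ that are nonincreasing
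in $k$, we have $\dist_p(Q_t,V_{tk})\le a_{tk}$ and
$\sup_\zeta\dist_p(\lambda_{t\zeta},V_{tk})\le\ell_tb_{tk}$.
\end{assumption}

The efficient influence function of $\mu$ \citep{Bang2005} is
\[
\psi=Q_1-\mu+\sum_{t=1}^T\frac{R_t}{\pi_1\cdots\pi_t}(Q_{t+1}-Q_t).
\]
Define $\bar a_{tk}$ and $\bar b_{tk}$ as in \eqref{eq-Psi}, with $N$ in place of $n$, and
put
\[
\Psi^\gamma_{tN}=\frac1N\sum_{k=1}^N\Bigl(\frac Nk\Bigr)^\gamma\bar a_{tk}\bar b_{tk},
\qquad
\delta_N^2=\sum_{t=1}^T\ell_t\{a_{tK}^2+b_{tK}^2+(K/N)^{1/2}\}.
\]

\begin{theorem}\label{thm-missing}
Under Assumption~\ref{ass-missing}, for every $\gamma>0$ and every power of two $K\le N$,
\[
\e\Bigl|\hat\mu-\mu-\frac1N\sum_{i=1}^N\psi_i\Bigr|\le
C\Bigl\{\sum_{t=1}^T\ell_t(\Psi^\gamma_{tN}+a_{tK}b_{tK})+\frac{\delta_N}{\sqrt N}\Bigr\},
\]
where $C$ depends only on $p$, $\gamma$ and $\Lambda$.
\end{theorem}

\begin{corollary}\label{cor-missing}
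Let Assumption~\ref{ass-missing} hold with $a_{tk}=k^{-\alpha_t}$ and
$b_{tk}=k^{-\beta_t}$, where the $(\alpha_t,\beta_t)$ belong to a fixed finite set of
positive pairs. Let $T$ depend on $N$ in any way.
\begin{enumerate}[label=(\roman*),nosep]
\item If every pair satisfies \eqref{eq-threshold} and $K\asymp N/\log N$, then
$\hat\mu-\mu=N^{-1}\sum_i\psi_i+o_p(N^{-1/2})$.
\item If $p>4$ and $K>N/2$, then
$\e|\hat\mu-\mu|\le C(N^{-1/2}+\sum_t\ell_tN^{-\alpha_t-\beta_t})$.
\end{enumerate}
\end{corollary}

The bound contains only products of errors from the same occasion. Sequentially doubly
robust estimators \citep{Luedtke2017} share this feature, with estimation errors in place
of approximation errors. For $T=1$ and $\ell_1\ge2$, the lower bounds of
Theorem~\ref{thm-lower} remain valid for $\mu$; see Section~\ref{sec-proof-lower}. Thus,
for $p>2$, requiring probability weights costs at most a factor $N^\gamma$ for arbitrarily
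small $\gamma$. In the setting of Corollary~\ref{cor-missing}(ii) it costs only a constant.

\section{Discussion}\label{sec-discussion}

We have shown that the difficulty of estimating a target mean from a dictionary is
measured by the single quantity $\Psi_n$. A closed-form weighting of the source responses
attains this risk, and it is efficient whenever uniform efficiency is possible. The
argument rests on one deterministic object, a correlation matrix that nearly annihilates
every well approximated vector.

The results have limits. The upper bounds hold for every dictionary, but the lower bound
concerns features with an unrestricted joint distribution. Additional structure can give
faster rates below the root-$n$ boundary, as a known covariate density does
\citep{Robins2008}. We have not determined the minimax risk when $m$ is much larger than
$n$, or when the density ratio is unbounded. We do not know whether the factor
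$(N/k)^\gamma$ in Theorem~\ref{thm-missing} is necessary. Both estimators require
polynomially many arithmetic operations, but we have not studied their numerical behavior.

\appendix
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

The letters $c$ and $C$ denote positive constants that may change from line to line. They
depend only on the quantities named in the result being proved.

\section{Proof of Proposition~\ref{prop-cascade}}

Since $0\le P_{ii}\le1$, the entries of $u$ stay in $[0,1]$. Part (ii) follows from
$0\preceq I-P\preceq I$ and $(I-P)U^{1/2}\Phi_k=0$.

After the step with $k$ features, $\sum_iu_i\le\operatorname{tr}P\le k$. This proves (iii)
for every step except the first. If the first step has $k<K$, then $k$ is the largest power
of two not exceeding $|A|$, so $\sum_iu_{ki}=|A|<2k$.

The diagonal entry $u_i-u_iP_{ii}$ of $\Gamma_k$ is the decrease of $u_i$ at that step. As
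$u_i$ starts at $1$ and ends at $0$, the diagonal of $\Gamma(A)$ equals one. The
off-diagonal part of $\Gamma_k$ is that of $-U^{1/2}PU^{1/2}$, so its Frobenius norm is at
most $\|P\|_F\le\sqrt k$. Summing over the powers of two $k\le K\wedge|A|$ proves (i).
\qed

\medskip
We record two consequences. Given a vector $f$, call $f_k$ a \emph{residual at level $k$}
if $f-f_k$ lies in the column space of $\Phi_k$. In particular, $f$ itself is one. By (ii),
\begin{equation}\label{eq-form}
|\Gamma_kf|^2\le f^\top\Gamma_kf=f_k^\top\Gamma_kf_k\le\sum_iu_{ki}f_{ki}^2 .
\end{equation}
Taking $f_k=f$ for $k<K$ and summing the square roots as above gives
\begin{equation}\label{eq-norm}
|\Gamma(A)f|\le|f_K|+5(K\wedge|A|)^{1/2}\max_i|f_i| .
\end{equation}

\section{Proof of Theorem~\ref{thm-upper}}

The following lemma turns the identity \eqref{eq-bias} for the mean into a statement about
the random error.

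\begin{lemma}\label{lem-swap}
Let $Z_0,Z_1,\ldots,Z_n$ be i.i.d.\ and $1\le s\le(n-1)/2$. Let $H(z_0;z_1,\ldots,z_s)$ be
square integrable and symmetric in its last $s$ arguments. Let $\bar U$ be the average of
$\e\{H(Z_0;Z_S)\mid Z_S\}$ over all $S\subset\{1,\ldots,n\}$ of size $s$. Let $\bar V$ be the
average of $H(Z_i;Z_S)$ over all such $S$ and all $i\in\{1,\ldots,n\}\setminus S$. Then
$\e(\bar U-\bar V)^2\le\e(H^2)/n$.
\end{lemma}

\begin{proof}
Let $H^\circ$ be $H$ minus its integral over the first argument. Then $\bar V-\bar U$ is
the average of $H^\circ(Z_i;Z_S)$ over the pairs $(i,S)$. Every nonzero term of the
Hoeffding decomposition of $H^\circ$ involves the first argument. Thus
\[
H^\circ(Z_i;Z_S)=\sum_{B\subset S}H_{|B|}(Z_i;Z_B),\qquad
\sum_{l=0}^s\binom sl\e(H_l^2)=\e(H^{\circ2})\le\e(H^2),
\]
where $H_l$ integrates to zero in each of its $l+1$ arguments. For fixed $i$, a set $B$ of
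size $l$ that avoids $i$ is contained in a fraction
$\beta_l=\binom sl/\binom{n-1}l\le2^{-l}$ of the sets $S$. Hence
\[
\bar V-\bar U=\frac1n\sum_{i=1}^n\ \sum_{B\not\ni i,\ |B|\le s}\beta_{|B|}H_{|B|}(Z_i;Z_B).
\]
Terms with different sets $B\cup\{i\}$ are orthogonal, and each set of size $l+1$ arises
from $l+1$ terms. The Cauchy--Schwarz inequality within each set gives
\[
\e(\bar V-\bar U)^2\le\frac1{n^2}\sum_{l=0}^s(l+1)\,n\binom{n-1}l\beta_l^2\,\e(H_l^2)
=\frac1n\sum_{l=0}^s(l+1)\beta_l\binom sl\e(H_l^2).
\]
Finally, $(l+1)\beta_l\le(l+1)2^{-l}\le1$.
\end{proof}

Put $Z_i=(X_i,Y_i)$, $\varepsilon_i=G_i-g_1(X_i)$ and $s=\nu-1\le(n-1)/2$. Given the
covariates, the $\varepsilon_i$ are independent and centered, with variances at most one.
Let $\Gamma$ be the cascade matrix of units $0,1,\ldots,s$, and define
\[
h(Z_0;Z_1,\ldots,Z_s)=g_1(X_0)+\sum_{i=1}^s\Gamma_{0i}G_i
=(\Gamma g_1)_0+\{(\Gamma-I)\varepsilon\}_0 .
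\]
This kernel depends on $Z_0$ only through $X_0$. Permuting the units permutes the rows and
columns of $\Gamma$, so $h$ is symmetric in its last $s$ arguments. Below, $\e_0$ means that
all $\nu$ units are drawn independently from $F_0$.

\emph{Step 1: second moments.} Apply \eqref{eq-norm} with the residuals of best
approximations from $V_K$. Since $p\ge2$,
\begin{equation}\label{eq-second}
\e_0|\Gamma g_1|^2\le C(\nu a_K^2+K),\qquad \e_0|\Gamma r|^2\le C(\nu b_K^2+K).
\end{equation}
Exchangeability and Proposition~\ref{prop-cascade}(i) give
\begin{equation}\label{eq-h}
\e_0(h^2)\le\nu^{-1}\e_0\bigl(|\Gamma g_1|^2+\|\Gamma-I\|_F^2\bigr)\le C(a_K^2+K/n).
\end{equation}

\emph{Step 2: symmetrization.} By \eqref{eq-estimator},
\[
\hat\theta=\frac1m\sum_{j=1}^mg_1(\tilde X_j)-\hat U,\qquad
\hat U=\frac1m\sum_{j=1}^mh(\tilde X_j;Z_{S_j}).
\]
Define $\bar U$ and $\bar V$ as in Lemma~\ref{lem-swap}, with $H=r(X_0)h$. Given the source
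sample, the summands of $\hat U$ are i.i.d.\ with mean $\bar U$. Therefore
\begin{equation}\label{eq-UV}
\e(\hat U-\bar U)^2\le\Lambda\e_0(h^2)/m,\qquad
\e(\bar U-\bar V)^2\le\Lambda^2\e_0(h^2)/n .
\end{equation}
Group the pairs $(i,S)$ in $\bar V$ according to $A=S\cup\{i\}$. Then $\bar V$ is the
average, over all sets $A$ of $\nu$ source units, of
\[
\frac1\nu\sum_{i\in A}r(X_i)h(Z_i;Z_{A\setminus\{i\}})
=\frac1\nu\bigl\{r^\top\Gamma(A)g_1+r^\top\Gamma(A)\varepsilon\bigr\}
-\frac1\nu\sum_{i\in A}r(X_i)\varepsilon_i .
\]
The average of $\nu^{-1}\sum_{i\in A}r(X_i)\varepsilon_i$ is
$n^{-1}\sum_{i=1}^nr(X_i)\varepsilon_i$, the source part of $\LL$. Consequently,
\begin{equation}\label{eq-main}
\e|\hat\theta-\theta-\LL|\le\e|\hat U-\bar V|
+\nu^{-1}(\e_0|\Gamma r|^2)^{1/2}+\nu^{-1}\e_0|r^\top\Gamma g_1| .
\end{equation}
By \eqref{eq-second}--\eqref{eq-UV}, the first two terms on the right are at most
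$C(a_K+b_K+\sqrt{K/n})/\sqrt{n\wedge m}$.

\emph{Step 3: the product term.} Let $k\in\cK$ with $1\le k<K$, and let $f_k$ be the
residual of a best approximation of $g_1$ from $V_k$. We have $0\le u_{ki}\le1$ and
$\sum_iu_{ki}\le2k$. So \eqref{eq-form} and the inequalities of H\"older and Jensen give
\[
\e_0(g_1^\top\Gamma_kg_1)\le(2k)^{1-2/p}\,\e_0\Bigl(\sum_i|f_{ki}|^p\Bigr)^{2/p}
\le(2k)^{1-2/p}\nu^{2/p}a_k^2,
\]
with the usual reading for $p=\infty$. The choice $f_k=g_1$ gives the bound $2k$. Hence
$\e_0(g_1^\top\Gamma_kg_1)\le2k\bar a_k^2$. The corresponding bounds for $k=K$ and $k=0$ are
$\nu a_K^2$ and $1$. The same bounds hold for $r/\Lambda$, with $b$ in place of $a$. Since
each $\Gamma_k$ is positive semidefinite, the Cauchy--Schwarz inequality yields
\[
\e_0|r^\top\Gamma g_1|\le\Lambda\Bigl(\nu a_Kb_K
+\sum_{k\in\cK,\,1\le k<K}2k\bar a_k\bar b_k+1\Bigr)
\le\Lambda(\nu a_Kb_K+4n\Psi_n+1).
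\]
The last step uses $k\bar a_k\bar b_k\le2\sum_{k/2<l\le k}\bar a_l\bar b_l$, which holds by
monotonicity. Substituting in \eqref{eq-main} and using
$1/n\le\sqrt{K/n}/\sqrt{n\wedge m}$ proves \eqref{eq-remainder}.

The largest admissible $K$ exceeds $n/4$. For it,
$a_Kb_K\le K^{-1}\sum_{k\le K}\bar a_k\bar b_k\le4\Psi_n$. As
$\e|\LL|\le C(n\wedge m)^{-1/2}$, \eqref{eq-risk} follows. \qed

\section{Proofs of Theorem~\ref{thm-lower} and its corollaries}\label{sec-proof-lower}

The upper bound is \eqref{eq-risk}. To see that $\mathcal R_n\ge cn^{-1/2}$, take $r=1$
and $Y=\pm1$ independent of $X$, and compare the means $\pm1/(4\sqrt n)$ by Le Cam's
two-point method. For the term $\Psi_n$, we use a hidden sign that affects both functions,
as in \citet{Robins1997}. We hide it in a direction of very small variance; nearly
singular designs play a related role in \citet{Kong2018}.

\emph{Construction.} Let $\mathcal J=\{j\in\mathbb Z:4n^{1/4}\le2^j\le n/2\}$ and
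$c_0=1/\{8e(1+M)\}$. Let $c_1=1$ if $p=\infty$ and $c_1=1-\varrho$ otherwise. For
$j\in\mathcal J$, put $A_j=c_1\bar a_{2^{j+1}}$ and $B_j=c_1\bar b_{2^{j+1}}$. Fix
$\delta>0$ and vectors $\omega_j\in\R^{2^j-2}$.

Under $F_0$, a unit belongs to stratum $j\in\mathcal J$ with probability $c_02^j/n$. These
probabilities sum to at most $c_0$. A unit in no stratum has $X=0$, and its $Y$ is a fair
sign. A unit in stratum $j$ draws a fair sign $\sigma$ and an independent
$\xi\sim N(0,I_{2^j-2})$. Its coordinates $2^j+1,\ldots,2^{j+1}$, which we call block $j$,
are
\[
(1,\ \xi,\ \omega_j^\top\xi+\delta\sigma),
\]
and its other coordinates are zero. Its response is $\pm1$ with conditional mean
$A_j\sigma$. Define $F_1^\pm$ by $r=1\pm B_j\sigma$ on stratum $j$ and $r=1$ elsewhere.
Then $0\le r\le2$, and the strata have the same probabilities under $F_0$ and $F_1^\pm$.

Every function that depends only on $\sigma$ on stratum $j$, and vanishes off that stratum,
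is a linear combination of the coordinates in block $j$. If $2^l\le k<2^{l+1}$, then $V_k$
contains the constants and all blocks $j<l$. For $p<\infty$ it follows that
\[
\dist_p(g_1,V_k)\le\sum_{j\in\mathcal J,\,j\ge l}(2^j/n)^{1/p}A_j
\le c_1\sum_{j\ge l}a_{2^{j+1}}\le a_{2^{l+1}}\le a_k .
\]
For $p=\infty$ the distance is at most $\max_{j\ge l}A_j\le a_k$. The same argument gives
$\dist_p(r,V_k)\le b_k$. So $(F_0,F_1^\pm)\in\cM$ for all $\delta>0$ and all $(\omega_j)$.
The parameter equals $\pm\theta_*$, where
\begin{equation}\label{eq-gap}
\theta_*=\sum_{j\in\mathcal J}\frac{c_02^j}nA_jB_j
\ge\frac{c_0c_1^2}2\,(\Psi_n-16n^{-3/4}).
\end{equation}
Indeed, each $k$ with $16n^{1/4}\le k\le n$ lies in $[2^{j+1},2^{j+2})$ for some
$j\in\mathcal J$, and $\bar a_k\bar b_k$ is nonincreasing and at most one.

\emph{The two mixtures are close.} Draw the $\omega_j$ independently from standard normal
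distributions. Let $\pr_\delta^\pm$ be the resulting laws of the data. They are generated by
drawing the strata, signs, vectors $\xi$ and responses, and then forming the covariates.
This description also defines them for $\delta=0$. We have $\pr_0^+=\pr_0^-$, because the
two hypotheses differ only in the law of the signs of the target units, and these signs do
not enter the data when $\delta=0$.

Let $N_j$ be the number of units of both samples in stratum $j$. It is binomial with mean
at most $c_0(1+M)2^j$, so
\[
\pr(N_j\ge2^{j-1})\le\{2ec_0(1+M)\}^{2^{j-1}}=4^{-2^{j-1}} .
\]
The event $E$ that $N_j\le2^j-2$ for all $j\in\mathcal J$ therefore has
$\pr(E^c)\le(4/3)\,4^{-2n^{1/4}}$. Condition on the strata, signs, vectors $\xi$ and
responses. On $E$, the matrix $\Xi_j$ whose rows are the vectors $\xi$ in stratum $j$ has
full row rank almost surely. The last block coordinates of those units are then normal,
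with mean $\delta$ times their vector of signs and nonsingular covariance
$\Xi_j\Xi_j^\top$, independently over $j$. As $\delta\to0$, this conditional law converges
in total variation to the law for $\delta=0$. Dominated convergence gives
$\limsup_{\delta\to0}\mathrm{TV}(\pr_\delta^\pm,\pr_0^\pm)\le\pr(E^c)$. We can thus choose
$\delta>0$, depending on $n$ and $m$, such that
\begin{equation}\label{eq-TV}
\mathrm{TV}(\pr_\delta^+,\pr_\delta^-)\le4^{1-2n^{1/4}}\le1/4 .
\end{equation}

\emph{Conclusion.} Since $|\tilde\theta-\theta_*|+|\tilde\theta+\theta_*|\ge2\theta_*$,
\eqref{eq-TV} implies $\mathcal R_n\ge3\theta_*/4$. Together with \eqref{eq-gap} and
$\mathcal R_n\ge cn^{-1/2}$, this proves the lower bound. Without
Assumption~\ref{ass-lower}(ii), take $c_1=1$, keep a stratum with the largest value of
$2^jA_jB_j$, and put $A_j=B_j=0$ for the others. The pair again belongs to $\cM$, and
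\eqref{eq-gap} loses at most the factor $|\mathcal J|\le\log_2n$. \qed

\medskip
\emph{The lower bound for missing data.} Use the same construction with $N$ in place of $n$
and $M=1$. Draw each unit from $F_0$ with $R_1=1$, or from $F_1^\pm$ with $R_1=0$, with
equal probabilities. Then $\mu=\pm\theta_*/2$, $(1-\pi_1)/\pi_1=r\le2$ and
$\lambda_{1\zeta}=r/\{1+(1-\zeta)r\}$. The last expression is a $1$-Lipschitz function of
$r$. On stratum $j$ it is therefore a function of $\sigma$ within $B_j$ of its value off
the strata. The stratum probabilities are unchanged, so the approximation bounds and
\eqref{eq-TV} hold as before. The two-point argument for $N^{-1/2}$ is also unchanged.

\begin{proof}[Proof of Corollary~\ref{cor-iff}]
The first claim is immediate from Theorem~\ref{thm-lower}. If $\sqrt n\Psi_n\to0$, then
$\sqrt k\,a_kb_k\le\sqrt k\,\Psi_k\to0$. So $\sqrt n\,a_Kb_K\to0$ when $K/n\to0$ slowly
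enough, and \eqref{eq-remainder} gives uniform efficiency.

Otherwise, \eqref{eq-gap} gives a subsequence along which $\sqrt n\theta_*$ is bounded away
from zero. Under every pair in the construction, $\sqrt n\LL$ is a sum of independent
centered terms of size $O(n^{-1/2})$. Its variance is bounded above, and the units in no
stratum keep it bounded away from zero. Suppose that $\tilde\theta$ is uniformly efficient.
By the Berry--Esseen theorem there is $c'>0$ such that, eventually along the subsequence,
$\pr(\tilde\theta>0)\ge1/2+c'$ under every $(F_0,F_1^+)$ and
$\pr(\tilde\theta>0)\le1/2-c'$ under every $(F_0,F_1^-)$. This contradicts the first
inequality in \eqref{eq-TV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-power}]
By monotonicity, $\Psi_n$ lies between $\max_{k\le n}(k/n)\bar a_k\bar b_k$ and $1+\log n$
times this maximum. Allowing real $k\in[1,n]$ changes the maximum by at most a factor of
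two. For $k=n^x$, the logarithm of $(k/n)\bar a_k\bar b_k$ to base $n$ is
\[
x-1+\min\{0,(1-x)/p-\alpha x\}+\min\{0,(1-x)/p-\beta x\}.
\]
For $p=\infty$, its maximum over $[0,1]$ is $-\min(1,\alpha+\beta)$. Let $p<\infty$ and, by
symmetry, $\alpha\ge\beta$. The function is piecewise linear, with breakpoints
$x_1=1/(1+p\alpha)\le x_2=1/(1+p\beta)$, and it increases on $[0,x_1]$. Its values at $x_1$,
$x_2$ and $1$ are
\[
-\frac{p\alpha}{1+p\alpha},\qquad-\frac{\alpha+(p-1)\beta}{1+p\beta},\qquad-(\alpha+\beta).
\]
The first value is at least $-1/2$ only if $p\alpha\le1$. In that case the slope
$1-1/p-\alpha$ on $[x_1,x_2]$ is nonnegative, so the second value is at least the first.
Theorem~\ref{thm-lower} now gives the exponent $\rho$. The last two values are both below
$-1/2$ exactly when \eqref{eq-threshold} holds, and then so is the first. In that case
$\Psi_n$ and $a_Kb_K$ are $o(n^{-1/2})$, and \eqref{eq-remainder} gives uniform efficiency.
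Under the reverse strict inequality, $\rho<1/2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm-missing} and Corollary~\ref{cor-missing}}

For $f\in\R^N$, write $\|f\|_z=(N^{-1}\sum_i|f_i|^z)^{1/z}$ and
$\|f\|_\infty=\max_i|f_i|$. Let $p'=p/(p-2)$, with $p'=1$ if $p=\infty$. Fix
$q>\max(4,2p',1/\gamma)$. Put $\kappa_K=1$, and $\kappa_k=\max(2k,1)/N$ for $k\in\cK$ with
$k<K$. For a fixed occasion, write $L=L^t(w)=\sum_{k\in\cK}L_k$, where $L_k$ is obtained by
using $\Gamma_k$ in place of $\Gamma$ in \eqref{eq-L}.

\begin{lemma}\label{lem-L}
For all $w\in[0,\infty)^N$, all $f\in\R^N$ and all residuals $f_k$ of $f$:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $N^{-1}f^\top L_kf\le C\|w\|_q\,\kappa_k^{1-1/q}
\min\{\|f\|_\infty,\kappa_k^{-1/p}\|f_k\|_p\}^2$;
\item $\|Lf\|_2\le C\|w\|_q\{\|f_K\|_p+(K/N)^{1/4}\|f\|_\infty\}$;
\item $N^{-1}\sum_{i\ne j}L_{ij}^2\le C\|w\|_q^2(K/N)^{1/2}$;
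\item $\sum_{i\in B_l}\sum_jL_{ij}^2\le C4^l|B_l|$ and
$\sum_{i\in B_l}(Lf)_i^2\le C4^l|B_l|\,\|f\|_\infty^2$ for each $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $w\ne0$. Markov's inequality gives $|B_l|\le N\|w\|_q^q2^{-(l-1)q}$. Splitting
the sum at $2^l=\|w\|_q\kappa^{-1/q}$ shows that, for fixed $1\le z<q$ and all $\kappa>0$,
\begin{equation}\label{eq-layers}
N^{-1}\sum_l2^{lz}\min(|B_l|,N\kappa)\le C\kappa^{1-z/q}\|w\|_q^z .
\end{equation}
Let $\bar u_k$ be obtained by using $u_k$ in place of $\Gamma$ in \eqref{eq-L}. The matrix
$L_k$ is block diagonal with blocks $B_l$. By Proposition~\ref{prop-cascade},
\[
L_kf=L_kf_k,\quad0\preceq L_k\preceq\diag(\bar u_k),\quad\bar u_{ki}\le w_i,\quad
\sum_{i\in B_l}\bar u_{ki}\le2^l\min(|B_l|,N\kappa_k).
\]
So \eqref{eq-layers} gives $\|\bar u_k\|_z\le C\kappa_k^{1/z-1/q}\|w\|_q$. Now
$N^{-1}f^\top L_kf$ is at most $\|\bar u_k\|_1\|f\|_\infty^2$ and at most
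$\|\bar u_k\|_{p'}\|f_k\|_p^2$. This proves (a).

The block of $L_k$ on $B_l$ has operator norm at most $2^l$, so
$|L_kf|^2\le\sum_l2^l\sum_{i\in B_l}\bar u_{ki}f_{ki}^2$. For $k=K$, this is at most
$2\sum_iw_i^2f_{Ki}^2\le2N\|w\|_q^2\|f_K\|_p^2$. For $k<K$, take $f_k=f$ and use
\eqref{eq-layers} with $z=2$ to get the bound $CN\kappa_k^{1/2}\|w\|_q^2\|f\|_\infty^2$.
Summing the square roots over $k$ proves (b).

By Proposition~\ref{prop-cascade}(i), the off-diagonal part of the block of $L$ on $B_l$
has Frobenius norm at most $4\cdot2^l(K\wedge|B_l|)^{1/2}$. With \eqref{eq-layers} this
proves (c), and with \eqref{eq-positive} it proves the first part of (d). The second part
follows from \eqref{eq-norm} with $f_K=f$.
\end{proof}

\emph{Step 1: a continuous time representation.} If unit $i$ drops out at occasion $t$,
give it an independent exit time $\tau_i$, uniform on $(t-1,t)$. Otherwise put
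$\tau_i=\infty$. Ordering the exit times reproduces the random order in
Algorithm~\ref{alg-weights}. Let $\mathcal Z$ denote the full data of all units. Given
$\mathcal Z$, the $\tau_i$ are independent, and
\[
\pr(\tau_i>t-1+\zeta\mid\mathcal Z)=\pi_{1i}\cdots\pi_{t-1,i}\{1-\zeta(1-\pi_{ti})\}.
\]
So the hazard of $\tau_i$ at $s=t-1+\zeta$ is $\lambda_i(s)=\lambda_{t\zeta}(H_{ti})$. It is
at most $\ell(s):=\ell_t$. Put $J_i(s)=1(\tau_i\le s)$. In the filtration generated by
$\mathcal Z$ and $J$, the processes $M_i$ defined by
$dM_i=dJ_i-1(\tau_i\ge s)\lambda_i\,ds$ are orthogonal martingales, with
$d\langle M_i\rangle=1(\tau_i\ge s)\lambda_i\,ds$.

Let $w(s)$ be the weight vector at time $s$, and let $L=L^{\lceil s\rceil}(w(s-))$. This
matrix is predictable, and its $j$th column vanishes for $s>\tau_j$. Hence
\begin{equation}\label{eq-dw}
dw=-L\,dJ=-L\,dM-L\lambda\,ds .
\end{equation}
By \eqref{eq-positive}, a step at most doubles each weight. So $0\le w_i\le2^N$, and all
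stochastic integrals below have bounded integrands.

\emph{Step 2: moments of the weights.} For $|y|\le x$, we have
$(x-y)^q\le x^q-qx^{q-1}y+Cx^{q-2}y^2$. By \eqref{eq-positive}, the drift of $\sum_iw_i^q$ is
therefore
\[
\sum_{i,j}\lambda_j\{(w_i-L_{ij})^q-w_i^q\}
\le q\sum_iw_i^{q-1}|(L\lambda)_i|+C\ell\sum_iw_i^{q-2}\sum_jL_{ij}^2 .
\]
By Lemma~\ref{lem-L}(d) and the Cauchy--Schwarz inequality on each $B_l$, this is at most
$C\ell\sum_l2^{lq}|B_l|\le C\ell\sum_iw_i^q$. Gronwall's inequality gives
\begin{equation}\label{eq-moment}
\e\{\|w(s)\|_q^q\mid\mathcal Z\}\le e^{C\Lambda},\qquad0\le s\le T.
\end{equation}

Fix $s\in(t-1,t)$, and write $Q=Q(s)$ for the vector $(Q_{ti})_{i\le N}$. Apply
Lemma~\ref{lem-L} to $Q$ and $\lambda$, with the residuals of best approximations from
$V_{tk}$. These residuals are functions of $\mathcal Z$, and $w(s-)=w(s)$ almost surely. So
we may use \eqref{eq-moment} first and then take expectations over $\mathcal Z$. Parts (b)
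and (c) give
\begin{equation}\label{eq-small}
\e\|LQ\|_2^2+\ell_t^{-2}\e\|L\lambda\|_2^2+\frac1N\e\sum_{i\ne j}L_{ij}^2
\le C\{a_{tK}^2+b_{tK}^2+(K/N)^{1/2}\}.
\end{equation}
Part (a) and the Cauchy--Schwarz inequality give
\begin{align}
\frac1N\e|Q^\top L\lambda|
&\le C\ell_t\Bigl\{a_{tK}b_{tK}
+\sum_{k\in\cK,\,1\le k<K}(k/N)^{1-1/q}\bar a_{tk}\bar b_{tk}+N^{-3/4}\Bigr\}\notag\\
&\le C\ell_t(a_{tK}b_{tK}+\Psi^\gamma_{tN}+N^{-3/4}).\label{eq-drift}
\end{align}

\emph{Step 3: comparison with inverse probability weights.} Let
$W_i(s)=1(\tau_i>s)\exp(\int_0^s\lambda_i)$. Then
$W_i(t)=R_{ti}/(\pi_{1i}\cdots\pi_{ti})$ at integer times, and $dW_i=-W_i(s-)\,dM_i$. By
\eqref{eq-dw} and $L_{ii}=w_i(s-)$, the difference $\Delta=w-W$ satisfies $\Delta(0)=0$ and
\[
d\Delta_i=-\Delta_i(s-)\,dM_i-\sum_{j\ne i}L_{ij}\,dM_j-(L\lambda)_i\,ds .
\]
Let $D(s)=N^{-1}\sum_i\e\sup_{s'\le s}\Delta_i(s')^2$. Doob's inequality for the martingale
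part and the Cauchy--Schwarz inequality for the drift give
\[
D(s)\le8\int_0^s\ell\Bigl(D+\frac1N\e\sum_{i\ne j}L_{ij}^2\Bigr)ds'
+2\Lambda\int_0^s\ell^{-1}\e\|L\lambda\|_2^2\,ds' .
\]
By \eqref{eq-small} and Gronwall's inequality, $D(T)\le C\delta_N^2$.

\emph{Step 4: the error.} Let $\tilde\mu=N^{-1}\sum_iw_i(T)g(Z_i)$. Summation by parts gives
\[
N\tilde\mu=\sum_iQ_{1i}+\sum_{t=1}^Tw(t)^\top(Q_{t+1}-Q_t)
+\sum_{t=1}^T\{w(t)-w(t-1)\}^\top Q_t .
\]
By \eqref{eq-dw}, it follows that $\tilde\mu-\mu-N^{-1}\sum_i\psi_i=E_1-E_2-E_3$, where
\[
E_1=\frac1N\sum_{t=1}^T\Delta(t)^\top(Q_{t+1}-Q_t),\quad
E_2=\frac1N\int_0^TQ^\top L\,dM,\quad
E_3=\frac1N\int_0^TQ^\top L\lambda\,ds .
\]
The martingale isometry and \eqref{eq-small} give $\e(E_2^2)\le C\delta_N^2/N$. By
\eqref{eq-drift}, $\e|E_3|$ satisfies the bound in the theorem, because
$N^{-3/4}\sum_t\ell_t\le C\delta_N/\sqrt N$.

For $E_1$, let $\mathcal H_t$ be generated by the histories $H_{ti}$ and the paths of $J$ on
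$[0,t]$. Then $\Delta(t)$ is $\mathcal H_t$-measurable. The law of the $i$th path given
$Z_i$ depends only on $H_{ti}$. So, given $\mathcal H_t$, the $Z_i$ are independent and have
their conditional laws given $H_{ti}$. The terms $\Delta_i(t)(Q_{t+1,i}-Q_{ti})$ are
therefore orthogonal over $(i,t)$. Moreover,
\[
\e\Bigl\{\sum_{t'\ge t}(Q_{t'+1,i}-Q_{t'i})^2\Bigm|\mathcal H_t\Bigr\}
=\var\{g(Z_i)\mid H_{ti}\}\le1 .
\]
Put $S_{ti}=\max_{t'\le t}\Delta_i(t')^2$, with $S_{0i}=0$. Then
\[
\e\sum_t\Delta_i(t)^2(Q_{t+1,i}-Q_{ti})^2
\le\e\sum_t(S_{ti}-S_{t-1,i})\sum_{t'\ge t}(Q_{t'+1,i}-Q_{t'i})^2\le\e(S_{Ti}).
\]
Hence $\e(E_1^2)\le D(T)/N\le C\delta_N^2/N$. This proves the bound of the theorem for
$\tilde\mu$.

\emph{Step 5: normalization.} Let $\bar w=N^{-1}\sum_iw_i(T)$. We have
$\tilde\mu=\bar w\hat\mu$ and $|\hat\mu|\le1$, also when $\bar w=0$. So
$|\hat\mu-\tilde\mu|\le|\bar w-1|$. Apply Step 4 to $g=1$, for which $\psi=0$. We may take
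$a_{tk}=0$, since each dictionary starts with the constant. This gives
$\e|\bar w-1|\le C\delta_N/\sqrt N$ and completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor-missing}]
For (i), the proof of Corollary~\ref{cor-power} gives $\Psi^0_{tN}\le CN^{-1/2-c}$ uniformly
in $t$. Since $\Psi^\gamma_{tN}\le N^\gamma\Psi^0_{tN}$, we apply Theorem~\ref{thm-missing}
with $\gamma<c$. The other terms are negligible, because $\delta_N\to0$ and
$\alpha_t+\beta_t>1/2$.

For (ii), choose $\gamma$ with $\gamma+2/p<1/2$, and put $s_t=\min(\alpha_t+\beta_t,1/2)$.
Then $\Psi^\gamma_{tN}\le N^{-1}\sum_{k\le N}(N/k)^{\gamma+2/p}k^{-s_t}\le CN^{-s_t}$ and
$a_{tK}b_{tK}\le CN^{-s_t}$. Finally, the summands of $\psi$ are orthogonal and
$1/(\pi_1\cdots\pi_T)\le e^\Lambda$, so $\e(\psi^2)\le e^{2\Lambda}$.
\end{proof}

\end{document}
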